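# A Short Proof of Sure Screening for Frequent-voting Independence Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frequent-voting independence screening keeps a predictor when an independence test rejects on a large fraction of the sub-samples of size $m$. Moon and Chen (2026) proved that it retains all $p^*$ active predictors with probability tending to one. We give a short proof that uses only symmetry and Jensen's inequality, and it yields a stronger bound. Under their assumptions of signals at least of order $n^{-\kappa}$ and uniform exponential concentration of the statistic, the probability of a miss is eventually at most $p^*\exp(-cn^{1-2\kappa})$ whenever $m/n^{2\kappa}\to\infty$. This holds for the distance covariance test, and for any other test whose critical values stay below a fixed fraction of the signal, as the original proof also requires. The same argument gives their theorem on false selections, provided the sizes of the tests stay uniformly below the voting threshold.

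*Key words and phrases:* Exchangeability; Sub-sampling; Sure screening; Test of independence

## 1. Introduction

This work concerns a screening method designed for studies that combine imaging, genetic and clinical measurements. The candidate predictors in such studies differ in type and dimension, so their estimated associations with the response are on different scales. A screening method must work despite this, and above all it must not discard a relevant predictor.

That guarantee is called sure screening. Fan and Lv (2008) established it for ranking by marginal correlation. Li et al. (2012) and Pan et al. (2019) extended it to distance correlation and Ball correlation. Another line of work selects variables by how often they are chosen across sub-samples (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Moon and Chen (2026) joined the two ideas by letting each sub-sample vote through a test of independence.

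Their main theorem takes signals at least of order $n^{-\kappa}$ and sub-samples of size $m=c_0n^\gamma$, with $2\kappa<\gamma\le1$. It gives sure screening when the number $p^*$ of active predictors satisfies

$$\log p^*=o\big(n^{(\gamma-2\kappa)\vee(1-\gamma)}\big).\tag{1.1}$$

Their proof, the only one we know of, treats the vote frequency as a U-statistic of growing order and estimates its mean and variance. It obtains one exponent from the U-statistic variance bound and Chebyshev's inequality. It obtains the other from Bernstein's inequality for U-statistics.

We replace all of this with one observation. The event that a predictor is missed does not depend on the order of the data. Given that event, every sub-sample therefore has the same chance of withholding its vote, and that chance is bounded away from zero. Without the conditioning, disjoint sub-samples withhold their votes independently and very rarely. One use of Jensen's inequality compares the two situations. There is no variance calculation and no appeal to U-statistic theory. Under the same assumptions, the maximum of the two exponents in (1.1) is replaced by their sum, $1-2\kappa$.

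The ingredients have precedents. The inequality in Lemma 1 below is a case of the bound of Hoeffding (1963, Section 5), and the use of disjoint blocks and convexity is his. The closest application is by Qian et al. (2024), who derive a Kullback–Leibler form of it for voting ensembles and show that the vote inherits the small error probability of its base procedure. Our improved rate could also be deduced from their inequality. Beinrucker et al. (2016) prove related bounds for stability selection using disjoint sub-samples. Conditioning on a symmetric rare event is the device of Csiszár (1984), who used it with relative entropy. Here it removes the need for Hoeffding's representation as an average over permutations, and the choice $t=1/q$ in the lemma removes the need to optimize or to estimate a divergence. Our contribution is this short argument and its consequence for screening.

Section 2 describes the method and states the results. Section 3 discusses their scope. All proofs are in the appendix.

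## 2. Sure screening by frequent voting

We observe $n$ independent copies $z_1,\dots,z_n$ of $(X_1,\dots,X_p,Y)$. A predictor is *inactive* if it is independent of $Y$, and *active* otherwise. Write $\mathcal I$ and $\mathcal A$ for the two index sets, and put $p^*=|\mathcal A|$. Both $p$ and $p^*$ may grow with $n$.

Let $\rho_k$ measure the dependence between $X_k$ and $Y$. Let $\hat\rho_{k;\ell}$ be its estimate, a symmetric function of $\ell$ observations. Let $\tau_{k,\alpha}$ be the upper $\alpha$-quantile of the limiting null distribution of $m\hat\rho_{k;m}$. A set $S\subset\{1,\dots,n\}$ of size $m$ *votes* for $X_k$ if $m\hat\rho_{k;m}(S)>\tau_{k,\alpha}$, where the estimate is computed from $(z_i)_{i\in S}$. For a fixed $\theta\in(\alpha,1)$, define

$$V^k_{n;m}=\binom nm^{-1}\sum_{|S|=m}I\{m\hat\rho_{k;m}(S)>\tau_{k,\alpha}\},\qquad \hat{\mathcal A}_n=\{k:V^k_{n;m}>\theta\}.\tag{2.1}$$

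We use the two assumptions of Moon and Chen (2026).

**(A1)** For some $c_1>0$ and $0<\kappa<1/2$, we have $\min_{k\in\mathcal A}\rho_k\ge c_1n^{-\kappa}$.

**(A2)** For some $c_2>0$ and $C\ge1$, every $k$, every sample size $\ell\ge2$ and every $\epsilon>0$,
$$P(|\hat\rho_{k;\ell}-\rho_k|>\epsilon)\le C\exp(-c_2\ell\epsilon^2).$$

Their version has $C=1$. The constants are uniform, as they must be in the original proof, which applies (A2) to all active $k$ with $\epsilon$ depending on $n$.

That proof also treats $\tau_{k,\alpha}/m$ as small compared with $\rho_k$, uniformly over the active predictors. We record what is needed:

$$\limsup_{n\to\infty}\ \max_{k\in\mathcal A}\ \frac{\tau_{k,\alpha}}{m\rho_k}<1.\tag{2.2}$$

Under (A1) and $m/n^{2\kappa}\to\infty$, this is immediate if the critical values are bounded. For the distance covariance test, which is the one Moon and Chen use, Section 2.1 derives it from (A1)–(A2). It is therefore no extra assumption for that test.

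**Theorem 1.** *(Sure screening property) Assume (A1)–(A2), and let $m\le n$ satisfy $m/n^{2\kappa}\to\infty$. Use the distance covariance test, or any other test satisfying (2.2). Then there is $c>0$ such that, for all large $n$,*

$$P(\mathcal A\not\subset\hat{\mathcal A}_n)\le p^*\exp(-cn^{1-2\kappa}).$$

*In particular, $P(\mathcal A\subset\hat{\mathcal A}_n)\to1$ if $\log p^*=o(n^{1-2\kappa})$.*

**Remark 1.** Let $m=c_0n^\gamma$ with $\gamma\in(2\kappa,1]$. Then $m/n^{2\kappa}\to\infty$ and
$$(\gamma-2\kappa)\vee(1-\gamma)\le1-2\kappa,$$
so Theorem 1 contains Theorem 1 of Moon and Chen (2026). The inequality is strict for every $\gamma<1$. For example, when $\kappa=0.1$ and $\gamma=0.6$, the condition $\log p^*=o(n^{0.4})$ is relaxed to $\log p^*=o(n^{0.8})$.

Their second theorem rules out false selections. Its proof uses that the size of the test tends to $\alpha$ uniformly over $k\in\mathcal I$, although this uniformity is not listed among the hypotheses. We state a weaker form of it explicitly:

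$$\limsup_{n\to\infty}\ \max_{k\in\mathcal I}\ P(m\hat\rho_{k;m}>\tau_{k,\alpha})<\theta.\tag{2.3}$$

**Theorem 2.** *Assume (2.3) and $m\le n$. Then there is $c'>0$ such that, for all large $n$,*

$$P(\hat{\mathcal A}_n\not\subset\mathcal A)\le(p-p^*)\exp(-c'n/m).$$

*In particular, $P(\hat{\mathcal A}_n\subset\mathcal A)\to1$ if $m=c_0n^\gamma$ with $\gamma<1$ and $\log(p-p^*)=o(n^{1-\gamma})$.*

### 2.1 Critical values of the distance covariance test

This subsection settles a point that the original proof leaves implicit. A reader who takes the critical values to be bounded can skip it.

Let $X_k$ and $Y$ be Euclidean vectors with finite first moments. For a fixed $k$, put $a_{ij}=|X_{ki}-X_{kj}|$ and $b_{ij}=|Y_i-Y_j|$. The distance covariance test takes $\rho_k=\mathrm{dCov}^2(X_k,Y)$ and
$$\hat\rho_{k;\ell}=\ell^{-2}\sum_{i,j=1}^{\ell}A_{ij}B_{ij},$$
where $(A_{ij})$ and $(B_{ij})$ are the doubly centered versions of $(a_{ij})$ and $(b_{ij})$.

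We use one published fact about it. Under independence, $m\hat\rho_{k;m}$ converges in distribution to a nonnegative variable with mean $E(a_{12})E(b_{12})$ (Székely et al., 2007, Theorem 5 and Corollary 2).

**Proposition 1.** *For the distance covariance test, (A2) implies*
$$\tau_{k,\alpha}\le36(\rho_k+K)/\alpha\quad\text{for every }k,$$
*where $K$ depends only on $C$ and $c_2$. Hence (2.2) holds under (A1)–(A2) when $m/n^{2\kappa}\to\infty$.*

## 3. Discussion

The proof shows where the exponent $1-2\kappa$ comes from. One sub-sample withholds its vote from an active predictor with probability at most $q$, where $\log(1/q)$ is of order $mn^{-2\kappa}$. There are about $n/m$ disjoint sub-samples, and these two quantities multiply, so $m$ cancels. The Chebyshev bound captures only the first factor and the Bernstein bound only the second.

Under the conditions of Theorem 1, sub-sampling therefore costs nothing in the order of the exponent. The bound has the full-sample form that Moon and Chen (2026, Remark 2) identify as the best case of their result.

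Like the original theorems, ours concern the vote over all sub-samples with deterministic critical values. They do not cover the additional error from drawing only some of the sub-samples, or from estimating the critical values by permutation.

## References

Beinrucker, A., Ü. Dogan, and G. Blanchard (2016). Extensions of stability selection using subsamples of observations and covariates. *Statistics and Computing 26*, 1059–1077.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability 12*(3), 768–793.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B 70*(5), 849–911.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*(301), 13–30.

Li, R., W. Zhong, and L. Zhu (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association 107*(499), 1129–1139.

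Meinshausen, N. and P. Bühlmann (2010). Stability selection. *Journal of the Royal Statistical Society: Series B 72*(4), 417–473.

Moon, H. and K. Chen (2026). Frequent-voting independence screening for data of different types or different dimensions. *Statistica Sinica 36*, 933–953. Statements and numbering are cited from preprint SS-2023-0070.

Pan, W., X. Wang, W. Xiao, and H. Zhu (2019). A generic sure independence screening procedure. *Journal of the American Statistical Association 114*(526), 928–937.

Qian, H., D. Ying, H. Lam, and W. Yin (2024). Subsampled ensemble can improve generalization tail exponentially. *arXiv preprint arXiv:2405.14741*.

Shah, R. D. and R. J. Samworth (2013). Variable selection with error control: another look at stability selection. *Journal of the Royal Statistical Society: Series B 75*(1), 55–80.

Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics 35*(6), 2769–2794.

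## Appendix A: Proofs

Put $r=\lfloor n/m\rfloor$. Since $m\le n$, we have $r\ge n/(2m)$.

**Lemma 1.** *Let $g$ be a symmetric $\{0,1\}$-valued function of $m$ observations with $Eg\le q$, where $0<q\le1$. Let $W$ be its average over all sub-samples of size $m$. For $0<\delta<1$ and $t\ge1$,*

$$P(W\ge\delta)\le\left\{\frac{1+q(t-1)}{t^\delta}\right\}^r.$$

*In particular, $t=1/q$ gives $P(W\ge\delta)\le(2q^\delta)^r$.*

*Proof.* Let $B=\{W\ge\delta\}$, and assume $P(B)>0$. Permuting the observations changes neither their joint law nor $W$. Hence $E\{g(S)\mid B\}$ is the same for every sub-sample $S$. Averaging over $S$ shows that this common value is $E(W\mid B)\ge\delta$.

Let $N$ be the sum of $g$ over $r$ fixed disjoint sub-samples, so that $E(N\mid B)\ge\delta r$. Unconditionally, its $r$ terms are independent. Using this independence on the left and Jensen's inequality on the right,

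$$\{1+q(t-1)\}^r\ \ge\ E(t^N)\ \ge\ P(B)\,E(t^N\mid B)\ \ge\ P(B)\,t^{\delta r}.\qquad\square$$

### Proof of Theorem 1

*Proof.* Condition (2.2) holds by assumption or by Proposition 1. So there is $\eta>0$ such that $\tau_{k,\alpha}<(1-\eta)m\rho_k$ for all $k\in\mathcal A$ and all large $n$.

Fix $k\in\mathcal A$. If a sub-sample withholds its vote, then $\rho_k-\hat\rho_{k;m}>\eta\rho_k\ge\eta c_1n^{-\kappa}$ by (A1). By (A2), this has probability at most

$$q=C\exp(-c_3mn^{-2\kappa}),\qquad c_3=c_2\eta^2c_1^2.$$

The bound $q$ does not depend on $k$, and it tends to zero.

The predictor is missed exactly when at least a fraction $\delta=1-\theta$ of the sub-samples withhold their votes. Apply Lemma 1 to the indicator of a withheld vote. For large $n$ we have $2q^\delta\le\exp(-\delta c_3mn^{-2\kappa}/2)$, and so

$$P(k\notin\hat{\mathcal A}_n)\le(2q^\delta)^r\le\exp(-\delta c_3\,rm\,n^{-2\kappa}/2)\le\exp(-\delta c_3n^{1-2\kappa}/4).$$

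Summing over $k\in\mathcal A$ proves the theorem with $c=\delta c_3/4$. $\square$

### Proof of Theorem 2

*Proof.* By (2.3), there is $q\in(0,\theta)$ such that, for large $n$, each inactive predictor receives the vote of a given sub-sample with probability at most $q$.

The function $t\mapsto\{1+q(t-1)\}/t^\theta$ equals $1$ at $t=1$ and has derivative $q-\theta<0$ there. It therefore takes a value $\lambda\in(0,1)$ at some fixed $t>1$. Apply Lemma 1 to the indicator of a vote, with $\delta=\theta$. For every $k\in\mathcal I$,

$$P(k\in\hat{\mathcal A}_n)\le\lambda^r\le\lambda^{n/(2m)}.$$

Summing over $k\in\mathcal I$ proves the theorem with $c'=\tfrac12\log(1/\lambda)$. $\square$

### Proof of Proposition 1

*Proof.* Markov's inequality for the limiting null distribution gives
$$\alpha\tau_{k,\alpha}\le E(a_{12})E(b_{12})=E(a_{12}b_{34}).$$

For $i=1,2$, the triangle inequality provides $j_i\in\{3,4\}$ with $b_{34}\le2b_{ij_i}$. It also gives $a_{12}\le a_{1j_1}+a_{34}+a_{2j_2}$. Therefore

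$$a_{12}b_{34}\le a_{34}b_{34}+2\sum_{i=1}^2\sum_{j=3}^4a_{ij}b_{ij},$$

and taking expectations yields $\alpha\tau_{k,\alpha}\le9E(a_{12}b_{12})$.

With two observations, the entries of $(A_{ij})$ are $\pm a_{12}/2$ and those of $(B_{ij})$ are $\pm b_{12}/2$, with matching signs. Thus $\hat\rho_{k;2}=a_{12}b_{12}/4$. Integrating (A2) with $\ell=2$ gives

$$\alpha\tau_{k,\alpha}\le36E(\hat\rho_{k;2})\le36(\rho_k+K),\qquad K=C\int_0^\infty e^{-2c_2\epsilon^2}\,d\epsilon.$$

Finally, (A1) and $m/n^{2\kappa}\to\infty$ give

$$\max_{k\in\mathcal A}\frac{\tau_{k,\alpha}}{m\rho_k}\le\frac{36}{\alpha}\left(\frac1m+\frac{Kn^\kappa}{c_1m}\right)\to0,$$

which implies (2.2). $\square$
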